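\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,stmaryrd}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\md}[1]{\llbracket #1\rrbracket}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\Min}{\operatorname{Min}}

\title{Kripke-Lewis semantics for strong belief update\\ with the disjunction rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonanno's Kripke-Lewis characterization of belief update concerns a fixed belief set $K$ and leaves out the disjunction rule of Katsuno and Mendelzon (KM). We ask which functions at $K$ extend to a strong (total pre-order) KM operator, disjunction rule included. These are the functions represented by Lewis models in which no two states satisfy the same formulas. We characterize them by an explicit axiom scheme whenever $K$ is \emph{tame}, a condition that holds for all finitely axiomatizable belief sets and in all finite languages. For a countably infinite set of atoms we classify all consistent $K$. If $K$ has no isolated world, no new axiom is needed. If it has one or two, one instance of the scheme suffices. If it has three or more, no axioms involving a bounded number of inputs suffice. If $K$ is not tame, the functions form a complete analytic set, so they have no Borel axiomatization. We also determine exactly which update functions and which AGM revision functions are represented when selection is defined on all events.
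\end{abstract}

\section{Introduction}
Katsuno and Mendelzon (KM) \cite{KM} describe belief update as a pointwise process: each world compatible with the initial belief set $K$ is updated separately, and the results are pooled. This is their \emph{disjunction rule}. Unlike the AGM axioms for revision \cite{AGM}, it relates different belief sets. Peppas et al.\ \cite{Pep96} proved that, for fixed $K$, every revision function is nevertheless part of some update operator. Bonanno \cite{Bon} gave a common semantics for update and revision at a fixed $K$, based on a belief relation and a selection function. His main result has two parts: (A) the function defined by a suitable model extends to an update or revision function, and (B) each such function comes from a model.

The update functions of \cite{Bon} are not required to be compatible with the disjunction rule. Correspondingly, in the model built for (B) all the worlds of $K$ make the same selection, which in general does not come from a similarity ordering centered on each of them. We strengthen both parts. In (A) we ask for an extension to an operator on \emph{all} belief sets that satisfies \emph{all} the axioms of strong KM update. In (B) we ask for a model whose states are the possible worlds and whose selection function obeys Lewis' conditions. The two requirements single out the same functions, which we call \emph{realizable}. The problem is to recognize them from their behavior at $K$ alone.

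The answer depends on the \emph{isolated worlds} of $K$, that is, the worlds obtained by adding one formula to $K$. Call $K$ \emph{tame} if the space of its remaining worlds has no isolated point. For a countably infinite set of atoms, Propositions \ref{P:main} and \ref{P:sharp} give the following exhaustive classification.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{4.5cm}p{7cm}}
\hline
Belief set $K$ & What must be added to the axioms of \cite{Bon}\\
\hline
no isolated world & nothing\\
one or two isolated worlds & one axiom, $(K\diamond10_5)$\\
three or more, $K$ tame & the scheme $(K\diamond10_n)$, $n\ge1$; axioms with boundedly many inputs cannot replace it\\
not tame & no Borel condition suffices\\
\hline
\end{tabular}
\end{center}

A second result concerns the domain of the selection function. The frames of \cite{Bon} select from every non-empty event, whereas the construction for (B) selects only from truth sets. We show that the difference matters, and that one infinitary axiom accounts for it, for update and revision alike (Proposition \ref{P:total}).

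Sections \ref{S:functions} and \ref{S:semantics} set up the functions and the models. Section \ref{S:char} states the characterization and Section \ref{S:sharp} proves that it is sharp. Section \ref{S:compare} compares update with revision and treats selection on all events. Earlier work is discussed in Section \ref{S:lit}, and the proofs of Propositions \ref{P:main} and \ref{P:total} are in the appendix.

\section{Belief change functions}\label{S:functions}
Let $\Phi_0$ be the set of Boolean formulas over a non-empty, finite or countably infinite set \texttt{At} of atoms. We write $Cn$ for classical consequence, $\vdash\phi$ if $\phi$ is a tautology, and $K+\phi$ for $Cn(K\cup\{\phi\})$. A \emph{belief set} is a consistent and deductively closed set of formulas. A \emph{world} is a complete belief set. The set of worlds is $W$, and $\md\Gamma$ is the set of worlds that contain $\Gamma$.

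The sets $\md\phi$ are the clopen sets of a compact metrizable topology on $W$, which has no isolated points when \texttt{At} is infinite. Closed sets correspond to deductively closed sets of formulas. Throughout, $K$ is a belief set and $X=\md K$.

\begin{definition}
An \emph{isolated world of $K$} is an isolated point of $X$. Let $X'$ be the set of the other points of $X$. We call $K$ \emph{tame} if the subspace $X'$, which may be empty, has no isolated point.
\end{definition}

If $K$ has finitely many isolated worlds, then $X'$ is open in $X$, and so $K$ is tame. This covers all belief sets of a finite language. When \texttt{At} is infinite, a belief set $Cn(\phi)$ has no isolated world, while the belief set saying that at most one atom is true is not tame.

\subsection{Update functions and update operators}
\begin{definition}
An \emph{update function based on $K$} is a map $\phi\mapsto K\diamond\phi\subseteq\Phi_0$ on $\Phi_0$ such that:
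\begin{enumerate}[leftmargin=5em,itemsep=0pt]
\item[$(K\diamond0)$] $K\diamond\phi=Cn(K\diamond\phi)$.
\item[$(K\diamond1)$] $\phi\in K\diamond\phi$.
\item[$(K\diamond2)$] $\phi\in K$ implies $K\diamond\phi=K$.
\item[$(K\diamond3)$] $K\diamond\phi=\Phi_0$ exactly when $\vdash\neg\phi$.
\item[$(K\diamond4)$] $\vdash\phi\leftrightarrow\psi$ implies $K\diamond\phi=K\diamond\psi$.
\item[$(K\diamond5)$] $K\diamond(\phi\wedge\psi)\subseteq(K\diamond\phi)+\psi$.
\item[$(K\diamond6)$] $\psi\in K\diamond\phi$ and $\phi\in K\diamond\psi$ imply $K\diamond\phi=K\diamond\psi$.
\end{enumerate}
\end{definition}

These are the update functions of \cite{Bon}.\footnote{References are to the version of October 2023. Its further axiom $(K\diamond7)$ requires $(K\diamond\phi)\cap(K\diamond\psi)\subseteq K\diamond(\phi\vee\psi)$ for complete $K$. This follows from (C1) and (C2) below, and it differs from KM's axiom $(U7)$.}

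\begin{definition}
An \emph{operator} assigns to every belief set $H$ an update function based on $H$, subject to the disjunction rule
\begin{equation}\tag{$K\diamond8$}
H\diamond\phi=\bigcap_{w\in\md H}w\diamond\phi.
\end{equation}
It is a \emph{KM operator} if, for every world $w$,
\begin{equation}\tag{$U7$}
w\diamond(\phi\vee\psi)\subseteq Cn\big((w\diamond\phi)\cup(w\diamond\psi)\big).
\end{equation}
It is a \emph{strong KM operator} if, for every world $w$,
\begin{equation}\tag{$K\diamond9$}
\neg\psi\notin w\diamond\phi\ \text{ implies }\ (w\diamond\phi)+\psi\subseteq w\diamond(\phi\wedge\psi).
\end{equation}
A function based on $K$ is \emph{realizable} if some strong KM operator assigns it to $K$.
\end{definition}

\subsection{Choice functions}
A \emph{choice function} $c$ assigns a closed set $c(E)$ to each clopen $E\subseteq W$ so that, for all clopen $E$ and $F$:
\begin{enumerate}[leftmargin=4em,itemsep=0pt]
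\item[(C1)] $c(E)\subseteq E$, and $c(E)\ne\varnothing$ if $E\ne\varnothing$;
\item[(C2)] $c(E)\cap F\subseteq c(E\cap F)$;
\item[(C3)] $c(E)\subseteq F\subseteq E$ implies $c(F)=c(E)$.
\end{enumerate}
It is \emph{ranked} if it also satisfies the following condition, which together with (C1) implies (C2) and (C3):
\begin{enumerate}[leftmargin=4em]
\item[(C4)] $c(E)\cap F\ne\varnothing$ implies $c(E\cap F)=c(E)\cap F$.
\end{enumerate}

Put $c(\md\phi)=\md{K\diamond\phi}$. Then (C1) expresses $(K\diamond1)$ and $(K\diamond3)$, and (C2) expresses $(K\diamond5)$. Condition (C3) is a special case of $(K\diamond6)$, and it implies that axiom when $E$ and $F$ are each compared with $E\cap F$. Given (C3), axiom $(K\diamond2)$ says that $c(W)=X$. We therefore identify update functions based on $K$ with choice functions satisfying $c(W)=X$. The AGM revision functions based on $K$ are the ranked ones, since (C4) expresses the two supplementary AGM axioms.

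A ranked $r$ satisfies $r(E)\cap r(F)\subseteq r(E\cup F)$, because a non-empty $r(E\cup F)$ meets $E$ or $F$ and thus includes $r(E)$ or $r(F)$. Hence every strong KM operator is a KM operator.

We write $r\le c$ if $r(E)\subseteq c(E)$ for all $E$. The \emph{join} $\bigvee_ic_i$ of a non-empty family maps $E$ to the closure of $\bigcup_ic_i(E)$. A function $r$ is \emph{centered at $w$} if $r(E)=\{w\}$ whenever $w\in E$.

\begin{lemma}\label{L:basic}\leavevmode
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item A join of choice functions is a choice function.
\item Partition $W$ into a well-ordered sequence of \emph{tiers}. For $E\ne\varnothing$ let $r(E)=\overline{E\cap T}$, where $T$ is the first tier that meets $E$. Then $r$ is ranked.
\item For ranked $r$, put $r^w(E)=\{w\}$ if $w\in E$ and $r^w(E)=r(E)$ otherwise. Then $r^w$ is ranked and centered at $w$. If $r\le c$ and $w\in c(W)$, then $r^w\le c$.
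\item If $r$ is ranked and $x\in r(E)$, there is a ranked $r'\le r$, singleton-valued on non-empty sets, with $r'(E)=\{x\}$.
\item A function $c$ based on $K$ is realizable if and only if $c=\bigvee_{w\in X}r_w$, where each $r_w$ is ranked and centered at $w$.
\end{enumerate}
\end{lemma}
{\small
\begin{proof}
Parts (A) and (B) follow from the identity $\overline Y\cap F=\overline{Y\cap F}$, valid for clopen $F$. For (C), check (C4) separately for $w\in E$ and $w\notin E$; the last claim follows from (C2).

For (D), enumerate the atoms. Compare two worlds at the first atom on which they differ, putting first the one that agrees with $x$. By compactness every non-empty closed set has a least element. Let $r'(F)$ consist of the least element of $r(F)$. Then $r'$ inherits (C4) from $r$.

For (E), axiom $(K\diamond8)$ says that $c$ is the join of the functions assigned to the worlds of $X$. These are centered by $(K\diamond2)$, and ranked by $(K\diamond5)$ and $(K\diamond9)$. Conversely, choose any ranked $r_w$ centered at $w$ for $w\notin X$, and assign $\bigvee_{w\in\md H}r_w$ to each $H$. By (A) this is a strong KM operator.
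\end{proof}
}

\section{Semantics: Lewis models}\label{S:semantics}
A \emph{model} $\langle S,\mathcal B,f,V\rangle$ has a set of states $S$, a non-empty set $\mathcal B(s)\subseteq S$ for each state $s$, a valuation $V$ with truth sets $\Vert\phi\Vert$, and a selection function $f$. We require $f(s,E)$ to be defined at least when $E$ is a non-empty truth set. It is a non-empty subset of $E$, and it contains $s$ if $s\in E$. The model is \emph{total} if $f(s,E)$ is defined for every non-empty $E\subseteq S$.

Following \cite{Bon}, let $K_s=\{\phi:\mathcal B(s)\subseteq\Vert\phi\Vert\}$ and, when $\Vert\phi\Vert\neq\varnothing$,
\begin{equation}\tag{RI}\label{RI}
K_s\circ\phi=\{\psi: f(t,\Vert\phi\Vert)\subseteq\Vert\psi\Vert\text{ for all }t\in\mathcal B(s)\}.
\end{equation}
The model \emph{represents} a function $\diamond$ based on $K$ if there is a state $s$ such that $K_s=K$ and, for every consistent $\phi$, the set $K_s\circ\phi$ is defined and equals $K\diamond\phi$.

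\begin{definition}
A \emph{Lewis model} is a model in which, for all states $s$ and non-empty truth sets $E,F$:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $s\in E$ implies $f(s,E)=\{s\}$;
\item $f(s,E)\cap F\ne\varnothing$ implies $f(s,E\cap F)=f(s,E)\cap F$.
\end{enumerate}
It is a \emph{Stalnaker model} if the selected sets are singletons. A model is \emph{differentiated} if distinct states disagree on some atom.
\end{definition}

The next proposition is essentially KM's representation theorem, restated for these models.

\begin{proposition}\label{P:bridge}\leavevmode
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item At any state of a Lewis model, \eqref{RI} extends to an update function. If the model is differentiated, it extends to a realizable function.
\item Every realizable function is represented by a differentiated Lewis model with $S=W$.
\end{enumerate}
\end{proposition}
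{\small
\begin{proof}
(A) Let $h(t)\in W$ be the set of formulas true at $t$. Put $r_t(\md\phi)=\overline{h[f(t,\Vert\phi\Vert)]}$ if $\Vert\phi\Vert\ne\varnothing$, and $r_t(\md\phi)=\md\phi$ otherwise. In the first case $r_t(\md\phi)$ meets $\md\psi$ exactly when $f(t,\Vert\phi\Vert)$ meets $\Vert\psi\Vert$, and (2) gives (C4). In the second case (C4) is immediate. By (1), $r_t$ is centered at $h(t)$.

The join $c=\bigvee_{t\in\mathcal B(s)}r_t$ extends \eqref{RI}, and $c(W)=\md{K_s}$. If $h$ is injective, assign $r_t$ to $h(t)$ for each $t\in\mathcal B(s)$. To any other $w\in\md{K_s}$ assign $r_t^w$ for some $t\in\mathcal B(s)$. The join is still $c$, so Lemma \ref{L:basic}(E) applies.

(B) Take $S=W$ with the natural valuation, $\mathcal B(w)=X$ and $f(w,\md\phi)=\md{w\diamond\phi}$.
\end{proof}
}

\section{Characterization. Part 1: The axioms}\label{S:char}
Suppose that updating by $\phi$ makes possible something that $K$ excludes. Then some world of $K$ that falsifies $\phi$ must be responsible. The new axioms say that these responsibilities can be shared out consistently.

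\begin{definition}\label{D:demand}
A \emph{demand} is a pair $(\phi,\alpha)$ such that $\vdash\alpha\to\phi$, $\neg\alpha\in K$ and $\neg\alpha\notin K\diamond\phi$. Two demands $(\phi,\alpha)$ and $(\psi,\beta)$ \emph{clash} if $K\diamond(\phi\vee\psi)$ contains
\[
\text{(i) }\alpha\to\psi,\qquad\text{(ii) }\beta\to\phi,\qquad\text{(iii) at least one of }\neg\alpha,\ \neg\beta.
\]
\end{definition}

For each $n\ge1$ consider the following axiom.
\begin{enumerate}[leftmargin=6em]
\item[$(K\diamond10_n)$] For any demands $(\phi_1,\alpha_1),\dots,(\phi_n,\alpha_n)$ there are formulas $\delta_1,\dots,\delta_n$, each consistent with $K$, such that $\vdash\delta_i\to\neg\phi_i$ for all $i$, and $\vdash\neg(\delta_i\wedge\delta_j)$ whenever the $i$th and $j$th demands clash.
\end{enumerate}

Finitely many distinct worlds have disjoint clopen neighborhoods. So the axiom says that there are worlds $w_i\in X\setminus\md{\phi_i}$ with $w_i\ne w_j$ for clashing demands. Since demands may be repeated, each instance implies the earlier ones.

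We also write a demand as the pair $(E,A)=(\md\phi,\md\alpha)$. A function $r$ \emph{serves} it if $r(E)\cap A\ne\varnothing$.

\begin{lemma}\label{L:clash}
Let $c$ be an update function based on $K$, and let $r\le c$ be ranked and centered at $w\in X$. Then $r$ serves no demand $(E,A)$ with $w\in E$, and it does not serve two clashing demands. Consequently every realizable function satisfies all the axioms $(K\diamond10_n)$.
\end{lemma}
{\small
\begin{proof}
If $w\in E$ then $r(E)=\{w\}\subseteq X$, and $X\cap A=\varnothing$.

Suppose that $r$ serves clashing demands $(E,A)$ and $(F,A')$. By symmetry we may assume that $r(E\cup F)$ meets $E$. By (C4) it includes $r(E)$, so it contains some $x\in A$. Since $r\le c$, clause (i) gives $x\in F$. By (C4) again, $r(E\cup F)$ includes $r(F)$ and so meets $A'$. This contradicts (iii).

Finally, let $c=\bigvee_{w\in X}r_w$ and let $(E,A)$ be a demand. As $A$ is open and meets $c(E)$, some $r_w$ serves the demand. Assign such a $w$ to each demand.
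\end{proof}
}

Our main positive result is the converse.

\begin{proposition}\label{P:main}
Let $K$ be tame and let $\diamond$ be an update function based on $K$.
\begin{enumerate}[label=(\Alph*)]
\item The following are equivalent: $\diamond$ is realizable; $\diamond$ is represented by a differentiated Lewis model; $\diamond$ satisfies $(K\diamond10_n)$ for every $n$.
\item If $K$ has at most two isolated worlds, these conditions are equivalent to the single axiom $(K\diamond10_5)$.
\item If $K$ has no isolated world, these conditions always hold, and $\diamond$ is represented by a differentiated Stalnaker model.
\end{enumerate}
\end{proposition}

\section{Characterization. Part 2: Sharpness}\label{S:sharp}
An axiom \emph{involves $n$ inputs} if it imposes, for all $\phi_1,\dots,\phi_n$, a condition that depends only on $K$, the formulas $\phi_i$ and the sets $K\diamond\phi_i$. The condition may be arbitrary. For instance, $(K\diamond10_k)$ involves $k(k+1)/2$ inputs. In part (D) below, a function is viewed as the point $\{(\phi,\psi):\psi\in K\diamond\phi\}$ of the Cantor space $2^{\Phi_0\times\Phi_0}$.

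\begin{proposition}\label{P:sharp}
Let \texttt{At} be infinite.
\begin{enumerate}[label=(\Alph*)]
\item If $K$ has an isolated world, some update function based on $K$ is not assigned to $K$ by any KM operator, strong or not.
\item If $K$ has at least two isolated worlds, some update function based on $K$ satisfies $(K\diamond10_4)$ and is not realizable.
\item If $K$ has at least three isolated worlds, then for every $n$ there is a non-realizable update function based on $K$ that agrees, on any $n$ inputs, with some realizable one. Hence no set of axioms involving at most $n$ inputs characterizes realizability.
\item If $K$ is not tame, the set of realizable functions based on $K$ is complete analytic under Borel reductions. In particular, it is not Borel.
\end{enumerate}
\end{proposition}

An axiom that quantifies only over formulas defines a Borel set. Thus (D) rules out every countable list of such axioms, however their quantifiers alternate.

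Parts (B)--(D) use a common construction. Suppose that \texttt{At} is infinite and $K$ has an isolated world. Then $X\ne W$, so we can fix a non-empty clopen set $M$ disjoint from $X$. It contains infinitely many pairwise disjoint non-empty clopen sets. Hence it has subsets $Z$ of any finite or countably infinite size in which each $z$ has a clopen neighborhood $O_z\subseteq M$ with $O_z\cap Z=\{z\}$.

A \emph{diagram} consists of such a set $Z$ and a strict partial order $<$ of finite height on $P=X\cup Z$, with two properties:
\begin{itemize}[itemsep=0pt]
\item the minimal elements of $P$ are exactly the points of $X$;
\item for $z\in Z$, the set $\dn z=\{y:y<z\}$ is the union of a finite subset of $Z$ and a relatively clopen subset $L(z)$ of $X$.
\end{itemize}
Define
\[
c_P(E)=\begin{cases}\overline{\Min(P\cap E)}&\text{if }P\cap E\ne\varnothing,\\ E&\text{otherwise.}\end{cases}
\]
This is an update function based on $K$. Condition (C2) holds because minimal elements stay minimal in subsets, and (C3) holds because every non-minimal element of $P\cap E$ lies above a minimal one.

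Call $z,z'\in Z$ \emph{adjacent} if they are incomparable and $\dn z\ne\dn z'$. A \emph{coloring} of $Z_0\subseteq Z$ gives each $z\in Z_0$ a color in $L(z)$, with different colors for adjacent elements.

\begin{lemma}\label{L:diagram}\leavevmode
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item If $c_P$ is realizable, then $Z$ has a coloring.
\item Suppose that $Z_0\subseteq Z$ has a coloring with finite color classes. Then there is a realizable $c'\le c_P$, based on $K$, such that
\[
c'(E)\supseteq\Min(P\cap E)\cap(X\cup Z_0)
\]
for all $E$, and $c'(E)=E$ if $P\cap E=\varnothing$. In particular, $c'(E)=c_P(E)$ whenever $\Min(P\cap E)\subseteq X\cup Z_0$.
\end{enumerate}
\end{lemma}
{\small
\begin{proof}
(A) For $z\in Z$, remove from $W$ the sets $O_y$ with $y\in Z\cap\dn z$, and also a clopen set that is disjoint from $M$ and meets $X$ in $L(z)$. What remains is a clopen set $E_z$ with $P\setminus E_z=\dn z$. Put $A_z=O_z\cap E_z$. For clopen $G\ni z$, the set $c_P(G)\cap A_z$ equals $\{z\}$ if $G\cap\dn z=\varnothing$, and is empty otherwise. Thus $(E_z,A_z)$ is a demand, and $c_P(E_z\cup E_{z'})$ meets $A_z$ only if $\dn z\subseteq\dn z'$.

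If $z,z'$ are adjacent, then $z\in E_{z'}$, $z'\in E_z$ and $\dn z\ne\dn z'$, so their demands clash. Write $c_P=\bigvee_{w\in X}r_w$, and color $z$ by a world $w$ such that $r_w$ serves $(E_z,A_z)$. By Lemma \ref{L:clash} this is a coloring.

(B) Fix $w\in X$ and group the elements of color $w$ into blocks according to their predecessor sets. Elements of different blocks are comparable. So the blocks $B_1,\dots,B_k$ and their predecessor sets $D_1,\dots,D_k$ can be numbered so that
\[
\{w\}\subseteq D_1\subseteq D_1\cup B_1\subseteq D_2\subseteq\dots\subseteq D_k\cup B_k\subseteq P.
\]
If $k=0$ the chain is $\{w\}\subseteq P$. All its members are downward closed. Form tiers by listing $\{w\}$, then the successive differences, each split in order of height in $P$, and finally $W\setminus P$. Each $B_i$ is a single tier, and $y<z$ implies that $y$ is in an earlier tier than $z$.

The resulting ranked function $r_w$ is centered at $w$, satisfies $r_w\le c_P$, and has $r_w(E)=E$ if $P\cap E=\varnothing$. If $z\in B_i$ is minimal in $P\cap E$, then $E$ misses $D_i$, so $z\in r_w(E)$. Take $c'=\bigvee_{w\in X}r_w$.
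\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
\textbf{(A)} Let $w$ be isolated, and let $x,y,z$ be distinct worlds outside $X$. Let $r$ have the tiers $\{w\},\{y\},\{x\},\{z\}$, and let $\tilde r$ have the tiers $\{w\},\{z\},\{x\},\{y\}$, in each case followed by the rest of $W$. Let $c$ be the join of all $r^v$ and $\tilde r^v$ with $v\in X$.

Choose clopen supersets $E,F$ of the closed set $X\setminus\{w\}$ that meet $\{w,x,y,z\}$ in $\{x,y\}$ and $\{x,z\}$ respectively. Then $x\in c(E)\cap c(F)$ and $x\notin c(E\cup F)$.

Suppose that a KM operator assigns $c$ to $K$ and $c_v$ to each world $v$. For $v\in X\setminus\{w\}$ we have $c_v(E)=c_v(F)=\{v\}$. Hence $x\in c_w(E)\cap c_w(F)$. By $(U7)$, $x\in c_w(E\cup F)\subseteq c(E\cup F)$, a contradiction.

\medskip\noindent\textbf{(B)} Let $w_1,w_2$ be isolated. Take the diagram with $Z=\{e,a,b,u,v\}$ and
\[
\dn e=\{w_1\},\quad \dn a=\dn b=\{w_1,w_2\},\quad \dn u=\{w_1,w_2,e,a\},\quad \dn v=\{w_1,w_2,e,b\}.
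\]
Its graph is the five-cycle $e,a,v,u,b$. Only two colors are available, so $c_P$ is not realizable. Every proper subset of $Z$ induces a union of paths, and so has a coloring.

Let $(E_i,A_i)$, $i\le4$, be demands. Whenever $P\cap E_i\ne\varnothing$, pick $z_i\in A_i\cap\Min(P\cap E_i)$; this point lies in $Z$. Apply Lemma \ref{L:diagram}(B) to the set of these points. Each of the four demands is then served by one of the functions $r_w\le c_P$, and Lemma \ref{L:clash} supplies the worlds required by $(K\diamond10_4)$.

\medskip\noindent\textbf{(C)} Let $w_1,w_2,w_3$ be isolated, let $m=n+3$, and let $Z=\{a_i,b_i,e_i:1\le i\le m\}$. Put $\dn a_1=\dn b_1=\{w_1\}$ and $\dn e_1=\{w_3\}$. For $2\le i\le m$ put
\begin{gather*}
H_i=\{w_1,w_2,w_3,e_{i-1}\}\cup\{a_k,b_k,e_k:k\le i-2\},\\
\dn a_i=H_i\cup\{a_{i-1}\},\qquad \dn e_i=H_i\cup\{b_{i-1}\},\qquad
\dn b_i=\begin{cases}\dn a_i&\text{if }i<m,\\ H_m&\text{if }i=m.\end{cases}
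\end{gather*}
The relation is transitive, since $H_i$ contains all predecessors of elements of $Z$ with index less than $i$. The adjacent pairs are exactly
\begin{gather*}
a_ie_i,\ \ b_ie_i\quad(1\le i\le m),\qquad b_{i-1}a_i,\ \ b_{i-1}b_i,\ \ a_{i-1}e_i\quad(2\le i\le m),\\
a_{m-1}b_m,\qquad a_mb_m.
\end{gather*}

Suppose that $Z$ has a coloring. Both $a_1$ and $b_1$ have color $w_1$. If $a_{i-1}$ and $b_{i-1}$ share a color, then $a_i,b_i,e_i$ all avoid it. As $a_i$ and $b_i$ also avoid the color of $e_i$, they share the remaining one. By induction $a_m$ and $b_m$ share a color, although they are adjacent. So $c_P$ is not realizable.

On the other hand, for $2\le j\le m-1$ the set $Z\setminus\{e_j\}$ has the following coloring:
\begin{itemize}[itemsep=0pt]
\item $b_i$ gets $w_1$ for odd $i$ and $w_2$ for even $i$;
\item $a_i$ gets the color of $b_i$ for $i<j$, and $w_3$ for $i\ge j$;
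\item $e_i$ gets $w_3$ for $i<j$, and the color of $b_{i-1}$ for $i>j$.
\end{itemize}
The $n+1$ elements $e_2<\dots<e_{m-1}$ form a chain, so each set $\Min(P\cap E)$ contains at most one of them. Given $n$ inputs, choose an $e_j$ that is minimal for none of them, and apply Lemma \ref{L:diagram}(B) to $Z\setminus\{e_j\}$.

\medskip\noindent\textbf{(D)} We first show that the set is analytic. There are only countably many clopen sets, so any join equals the join of a countable subfamily. By Lemma \ref{L:basic}(C) and (E), an update function based on $K$ is therefore realizable exactly when it is the join of a sequence of ranked functions $r_k$, centered at worlds $w_k\in X$, such that $w_k=w_l$ implies $r_k=r_l$. This is a Borel condition on the function and the sequence, so its projection is analytic.

For hardness we use the fact that the trees $T\subseteq\mathbb N^{<\mathbb N}$ with an infinite branch form a complete analytic set \cite[Theorem 27.1]{Kec}. Choose a clopen set $N$ that meets $X'$ in a single point $w_\infty$. Then $I=(X\cap N)\setminus\{w_\infty\}$ is a countably infinite set of isolated worlds. Enumerate it without repetition as $i_0,i_1,\dots$. Also label its elements bijectively as $q_\varnothing$ and $p_t,q_t,g_t$, where $t$ ranges over the non-empty finite sequences. Let $t^-$ be $t$ without its last term.

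Fix a set $Z$ with elements $y_k$ for $k\in\mathbb N$ and, for each $t\ne\varnothing$, a \emph{group} of four elements $a_t,b_t,u_t,v_t$. Given a tree $T$, let $J_t=\{p_t,q_{t^-}\}$ if $t\in T$, and $J_t=\{p_t\}$ otherwise. Define a diagram by
\begin{gather*}
\dn a_t=\dn b_t=J_t,\qquad \dn u_t=J_t\cup\{a_t,q_t\},\qquad \dn v_t=J_t\cup\{b_t,g_t\},\\
\dn y_k=(X\cap N)\setminus\{i_k\}.
\end{gather*}
Within group $t$ the graph is the path $a_t,v_t,u_t,b_t$. Elements of different groups are adjacent, and each $y_k$ is adjacent to every other element of $Z$. The set $P$ is fixed, and each $\dn z$ depends on at most one coordinate of $T$. Hence each condition $c_P(E)\subseteq F$ defines a closed set of trees, and the map $T\mapsto c_P$ is Borel.

Suppose that $T$ has an infinite branch. For $t\ne\varnothing$ on the branch, give $a_t,u_t$ the color $p_t$ and give $b_t,v_t$ the color $q_{t^-}$. For $t$ off the branch, give $a_t,b_t$ the color $p_t$, give $u_t$ the color $q_t$, and give $v_t$ the color $g_t$. No color occurs in two groups. The infinitely many colors $g_t$ with $t$ on the branch are unused, so we can give the $y_k$ distinct colors among them, avoiding $i_k$ for $y_k$. By Lemma \ref{L:diagram}(B), $c_P$ is realizable.

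Conversely, suppose that $c_P$ is realizable, and take a coloring of $Z$. Call $t\ne\varnothing$ \emph{active} if the color $q_{t^-}$ occurs in group $t$; this forces $t\in T$. If $t$ is not active, then $a_t,b_t$ have color $p_t$, so $u_t$ has color $q_t$ and $v_t$ has color $g_t$. These three colors then occur nowhere else. It follows that the parent of an active node is active or is the root. Moreover, two siblings cannot both be active. Thus the active nodes lie along a single path from the root.

The $y_k$ use infinitely many colors from $I$, and none of these is $p_t$, $q_t$ or $g_t$ for an inactive $t\neq\varnothing$. So infinitely many nodes are active, and $T$ has an infinite branch.
\end{proof}
}

\section{Comparing update and revision}\label{S:compare}
A revision function $r$ based on $K$ equals $\bigvee_{w\in X}r^w$. It is therefore realizable for every $K$, which is the theorem of Peppas et al.\ \cite{Pep96}. For infinite \texttt{At}, Propositions \ref{P:main}(C) and \ref{P:sharp}(A) show that this theorem extends from revision functions to all update functions if and only if $K$ has no isolated world. This holds for KM operators as well as for strong ones.

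With respect to total models, however, update and revision behave alike. For arbitrary events put $C_s(E)=\bigcup_{t\in\mathcal B(s)}f(t,E)$, with $C_s(\varnothing)=\varnothing$. The frame properties of \cite{Bon} can be written as follows.
\begin{enumerate}[leftmargin=5.5em,itemsep=0pt]
\item[$(P_{\diamond2})$] $\mathcal B(s)\subseteq E$ implies $C_s(E)\subseteq\mathcal B(s)$.
\item[$(P_{\diamond5/\ast7})$] $C_s(E)\cap F\subseteq C_s(E\cap F)$.
\item[$(P_{\diamond6})$] $C_s(E)\subseteq F$ and $C_s(F)\subseteq E$ imply $C_s(E)=C_s(F)$.
\item[$(P_{\ast4})$] $\mathcal B(s)\cap E\ne\varnothing$ implies $C_s(E)\subseteq\mathcal B(s)$.
\item[$(P_{\ast8})$] $C_s(E)\cap F\ne\varnothing$ implies $C_s(E\cap F)\subseteq C_s(E)$.
\end{enumerate}
An \emph{update frame} satisfies the first three properties. A \emph{revision frame} satisfies the last two and $(P_{\diamond5/\ast7})$.\footnote{The further property $(P_{\diamond7})$ of update frames follows from $(P_{\diamond5/\ast7})$. The definition of revision frame in \cite{Bon} does not list $(P_{\diamond5/\ast7})$, but the proof of $(K\ast7)$ given there uses it, so we include it.} Consider the following axiom.
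\begin{enumerate}[leftmargin=5em]
\item[$(K\diamond\omega)$] If $\vdash\phi_n\to\phi_{n+1}$ and $(\phi_n\to\phi_0)\in K\diamond\phi_{n+1}$ for all $n\ge0$, then $K\diamond\phi_n\subseteq K\diamond\phi_0$ for all $n$.
\end{enumerate}

\begin{proposition}\label{P:total}
Let $K$ be any belief set.
\begin{enumerate}[label=(\Alph*)]
\item An update function based on $K$ is represented by a total model on an update frame if and only if it satisfies $(K\diamond\omega)$. The model can then be chosen to be a Stalnaker model in which each state selects by a well-ordering. If $K$ has no isolated world, it can also be chosen differentiated.
\item An AGM revision function based on $K$ is represented by a total model on a revision frame if and only if it satisfies $(K\diamond\omega)$.
\end{enumerate}
\end{proposition}

\begin{remark}\upshape
In a finite language the sets $\md{\phi_n}$ stabilize, and $(K\diamond\omega)$ follows from (C3). In an infinite language it can fail. Let $\texttt{At}=\{p_1,p_2,\dots\}$, let $G_n=\md{p_1\wedge\dots\wedge p_n}$ with $G_0=W$, and let $w$ make all atoms true. Put $r(E)=\{w\}$ if $w\in E$. For any other non-empty clopen $E$, put $r(E)=E\cap G_n$, where $n$ is the largest index for which this set is non-empty. Such an $n$ exists by compactness.

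The function $r$ is ranked, so it is both an update function and a revision function. For $E_n=W\setminus G_{n+1}$ we have $r(E_n)=G_n\setminus G_{n+1}$. Thus $r(E_{n+1})\cap E_n=\varnothing$ for all $n$, but $r(E_0)\nsubseteq r(E_1)$. Hence part (B) of the characterizations in \cite{Bon} needs $(K\diamond\omega)$ if the frames are total and have the properties above.
\end{remark}

\section{Related literature}\label{S:lit}
The closest results are those of Bonanno \cite{Bon} and Peppas et al.\ \cite{Pep96}, discussed above. Bonanno's later work \cite{Bon26} translates the update and revision axioms into a modal language. The representation theorem of KM \cite{KM}, and recent extensions of it to propositional fragments \cite{Cre} and to credibility-limited update \cite{AK}, start from an operator that is already defined on all belief sets. We know of no earlier characterization of the functions that strong KM operators induce at a single belief set. The conditions in Section \ref{S:semantics} come from Lewis \cite{Lew} and Stalnaker \cite{Sta}.

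Conditions (C2) and (C3) amount to path independence. Aizerman and Malishevski \cite{AM} proved that a path-independent choice function on a finite set is a union of functions given by linear orders. A logical counterpart is the theorem of Lehmann and Magidor \cite{LM} that a preferential consequence relation is an intersection of rational ones. The deletion procedure in Lemma \ref{L:coherent} adapts the usual proof of the former result. Those theorems allow any number of orders. Here each world of $K$ supplies exactly one order and must come first in it.

On finite sets, the least number of \emph{linear} orders needed was determined by Edelman and Saks \cite{ES}, through chain covers of meet-irreducible sets; see also Kopylov \cite{Kop}. Our critical pairs are modeled on those sets. Because our orders allow ties, chain covering becomes a graph coloring problem that Dilworth's theorem does not settle. This is the source of the change between two and three isolated worlds. Proving non-axiomatizability by examples that are locally representable is a known method in belief revision; see Schlechta \cite{Sch} and, for an approach through finite model theory, Tur\'an and Yaggie \cite{TY}.

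The transfinite construction for Proposition \ref{P:total} follows the infinite Aizerman--Malishevski theorem of Danilov \cite{Dan}. Marti and Pinosio \cite{MP} study infinitary preferential consequence. Our contribution here is the criterion for passing from truth sets to all events. For revision, the obstacle is the familiar failure of Lewis' limit assumption \cite{Lew}, and Proposition \ref{P:total}(B) is close to known results on multiple revision \cite{Pep04}. We include it to show that one axiom covers both cases.

\section{Conclusion}
For a tame belief set, the scheme $(K\diamond10_n)$ states exactly what the disjunction rule and the total pre-orders of strong KM update add to the update axioms of \cite{Bon}. With infinitely many atoms, the scheme is redundant exactly when there is no isolated world, and it can be replaced by axioms with boundedly many inputs exactly when there are at most two. For belief sets that are not tame there is no Borel characterization.

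For KM operators that need not be strong, we have determined, for infinitely many atoms, when the old axioms suffice. We have not found the additional axioms for such operators when $K$ has isolated worlds.

\appendix
\small
\section{Proofs of Propositions \ref{P:main} and \ref{P:total}}
Fix a choice function $c$ with $c(W)=X$. Extend it to open sets $U$ by
\[
c(U)=\{x\in U: x\in c(E)\text{ for every clopen $E$ with }x\in E\subseteq U\}.
\]
By (C2) this agrees with $c$ on clopen sets. Also by (C2), to show that $x\in c(U)$ it is enough to show that every clopen subset of $U$ lies in some clopen $E\subseteq U$ with $x\in c(E)$.

Call two pointed sets $(U,x)$ and $(V,y)$ \emph{coherent} if
\[
U=V\quad\text{or}\quad V\subseteq U\setminus\{x\}\quad\text{or}\quad U\subseteq V\setminus\{y\}.
\]

\begin{lemma}\label{L:coherent}
Let $\mathcal C$ be a possibly empty family of pairwise coherent pairs $(U,x)$, with $U$ open and $x\in c(U)$. Then there is a ranked $r\le c$ such that $x\in r(E)$ whenever $(U,x)\in\mathcal C$ and $E$ is clopen with $x\in E\subseteq U$.
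\end{lemma}
\begin{proof}
Identify a ranked function $r$ with the set $\rho$ of pairs $(E,F)$ of clopen sets such that $r(E)\cap F\ne\varnothing$. A set $\rho$ arises in this way exactly when, for all clopen $E,F,G$:
\begin{itemize}[itemsep=0pt]
\item $(E,F\cup G)\in\rho$ if and only if $(E,F)\in\rho$ or $(E,G)\in\rho$;
\item $(E,W\setminus E)\notin\rho$, and $(E,E)\in\rho$ if $E\ne\varnothing$;
\item if $(E,F)\in\rho$, then $(E\cap F,G)\in\rho$ if and only if $(E,F\cap G)\in\rho$.
\end{itemize}
Indeed, by compactness of $W$ we recover $r(E)$ as the complement of the union of the sets $F$ with $(E,F)\notin\rho$. Each instance of these conditions involves finitely many coordinates. So the ranked functions form a compact space in the product topology, and the requirements $x\in r(E)$ and $r(E)\cap F=\varnothing$ define closed subsets of it.

It is therefore enough to meet finitely many requirements of two kinds:
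\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $x_i\in r(E_i)$, where $(U_i,x_i)\in\mathcal C$ and $x_i\in E_i\subseteq U_i$;
\item $r(E)\cap F=\varnothing$, where $c(E)\cap F=\varnothing$.
\end{enumerate}
By coherence the distinct sets among the $U_i$ form a chain $U^1\supsetneq\dots\supsetneq U^k$. Put $G_j=\bigcup\{E_i:U_i\subseteq U^j\}$ and $G_{k+1}=\varnothing$. These clopen sets decrease with $j$. If $U_i=U^j$, then $x_i\in c(G_j)$ because $x_i\in G_j\subseteq U_i$, and $x_i\notin G_{j+1}$ by coherence.

Partition $W$ into finitely many non-empty clopen \emph{cells}, so that each $G_j$ and each set named in (b) is a union of cells. We create tiers by deleting cells, and write $T$ for the union of the cells not yet deleted.

For $j=1,\dots,k$, phase $j$ starts with $G_j\subseteq T$. As long as $c(T)$ meets a cell outside $G_j$, delete one such cell as a new tier. When this is no longer possible, $c(T)\subseteq G_j\subseteq T$, so $c(T)=c(G_j)$ by (C3). Now delete, as a single tier, the cells that contain a point $x_i$ with $U_i=U^j$. They meet $c(T)$ and lie outside $G_{j+1}$, so the next phase can start. After the last phase, delete the remaining cells one at a time, always taking one that meets $c(T)$.

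Let $r$ be the ranked function given by these tiers. The tier that ends phase $j$ is the first to meet $G_j$, which gives (a). Suppose that (b) fails for $(E,F)$. Then the first tier that meets $E$ contains a cell $Q\subseteq E\cap F$. Just before that tier was deleted, we had $E\subseteq T$ and $Q\cap c(T)\ne\varnothing$. By (C2), $Q$ meets $c(E)$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{P:main}.} Proposition \ref{P:bridge} gives the equivalence of the first two conditions in (A). Lemma \ref{L:clash} shows that they imply all the axioms $(K\diamond10_n)$. It remains to prove sufficiency in (A), (B) and (C).

\medskip\noindent\emph{Step 1: critical pairs.} Call $(U,x)$ \emph{critical} if $x\notin X$, the set $U$ is maximal among the open sets with $x\in c(U)$, and $X\setminus U$ is a finite set of isolated worlds.

Suppose that $E$ is clopen, $X\setminus E$ is finite and $x\in c(E)\setminus X$. Then there is a critical pair $(U,x)$ with $E\subseteq U$. Indeed, a clopen subset of the union of a chain of open sets lies in one of them, so Zorn's lemma gives a maximal $U\supseteq E$. The set $X\setminus E$ is finite and open in $X$, so it consists of isolated worlds.

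For a critical pair, $X\setminus U\ne\varnothing$. Otherwise some clopen $E\subseteq U$ would include the compact set $X\cup\{x\}$, and (C3) would give $x\in c(E)=X$.

Let $\Gamma$ be the graph on the critical pairs in which two pairs are adjacent if they are not coherent. A \emph{coloring} gives each $(U,x)$ a color in $X\setminus U$, with different colors for adjacent pairs.

\medskip\noindent\emph{Step 2: if $(K\diamond10_n)$ holds, any $n$ vertices $(U_i,x_i)$ of $\Gamma$ can be colored.} The set $(X\cap U_i)\cup\{x_i\}$ is compact. So we can write $U_i$ as the union of an increasing sequence of clopen sets $E_i^k$ that include it. Then $X\setminus E_i^k=X\setminus U_i$.

Let the $i$th and $j$th vertices be adjacent, and put $G^k=E_i^k\cup E_j^k$. Suppose that $x_i\in c(G^k)$ for infinitely many $k$. Then $x_i\in c(U_i\cup U_j)$, and maximality gives $U_j\subseteq U_i$. Since the pairs are not coherent, $x_i\in U_j$, and so $x_i\in E_j^k$ for all large $k$. The same argument applies with $i$ and $j$ exchanged. The supposition cannot hold for both, since $U_i\ne U_j$. Hence, for all large $k$,
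\[
x_i\notin c(G^k)\setminus E_j^k,\qquad x_j\notin c(G^k)\setminus E_i^k,\qquad \{x_i,x_j\}\nsubseteq c(G^k).
\]

Fix a $k$ that is large enough for all adjacent pairs, and write $E_i=E_i^k$. Choose a clopen set $A_i$ with $x_i\in A_i\subseteq E_i\setminus X$. Take it so small that it misses each of the finitely many closed sets $c(E_i\cup E_j)$ and $c(E_i\cup E_j)\setminus E_j$ that does not contain $x_i$. Then each $(E_i,A_i)$ is a demand, and adjacent vertices give clashing demands. Axiom $(K\diamond10_n)$ supplies the coloring.

\medskip\noindent\emph{Step 3: $\Gamma$ can be colored.} In case (A), every finite set of vertices can be colored, and each vertex has finitely many allowed colors. So Tychonoff's theorem gives a coloring. In case (C), $\Gamma$ is empty by Step 1. In case (B) with exactly one isolated world, Step 2 shows that $\Gamma$ has no edges.

There remains case (B) with two isolated worlds $w_1,w_2$. Take new objects $\star_1,\star_2$ and add the vertices $\pi_i=(W\cup\{\star_i\},w_i)$, keeping the same rule of adjacency. Then $\pi_1$ and $\pi_2$ are adjacent, and a critical pair $(U,x)$ is adjacent to $\pi_i$ exactly when $w_i\in U$. So a set of critical pairs can be colored exactly when, together with $\pi_1$ and $\pi_2$, it induces a bipartite graph.

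Suppose that the enlarged graph is not bipartite. A shortest odd cycle has no chord, and by Step 2 its length is at least $7$. There are two cases.

First, suppose that the vertices of the cycle have distinct first components. Order them by putting $(V,y)$ below $(U,x)$ if $V\subseteq U\setminus\{x\}$. This is a strict partial order whose incomparable pairs are the edges. So its antichains have at most two elements. By Dilworth's theorem \cite{Dil}, a finite partial order with this property is a union of two chains. The cycle is then bipartite, a contradiction.

Second, suppose that the cycle contains distinct vertices $p=(U,x)$ and $q=(U,x')$. The longer arc between them has at least four edges. Let $p'=(V,y)$ and $q'=(V',y')$ be the neighbors of $p$ and $q$ on this arc. As there are no chords, the pairs $p'q$, $q'p$ and $p'q'$ are not edges.

Since $p'$ is adjacent to $p$, we have $V\ne U$ and $U\nsubseteq V\setminus\{y\}$. Coherence of $p'$ and $q$ therefore gives $V\subseteq U\setminus\{x'\}$, and adjacency to $p$ then gives $x\in V$. Symmetrically, $V'\subseteq U\setminus\{x\}$ and $x'\in V'$. So neither of $V,V'$ includes the other, and $p'q'$ is an edge, a contradiction.

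\medskip\noindent\emph{Step 4: the functions $r_w$.} Fix a coloring of $\Gamma$. For an isolated world $w$, the pairs of color $w$ are pairwise coherent. Let $r$ be the function that Lemma \ref{L:coherent} gives for them, and put $r_w=r^w$. If $(U,x)$ has color $w$ and $x\in E\subseteq U$, then $w\notin E$, so $x\in r_w(E)$.

Next, for each clopen $E$ with $X\setminus E$ infinite, fix a countable dense subset of $c(E)$. Enumerate all the pairs $(E,x)$ with $x$ in that subset. The infinite compact set $X\setminus E$ has an accumulation point, so $X'\setminus E$ is a non-empty open subset of $X'$. Since $K$ is tame, it is infinite. We can thus assign distinct worlds $w\in X'\setminus E$ to the pairs $(E,x)$ in turn. For the world $w$ assigned to $(E,x)$, apply Lemma \ref{L:coherent} to $\{(E,x)\}$ and put $r_w=r^w$. Then $x\in r_w(E)$. For the remaining $w\in X'$, do the same with the empty family.

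Each $r_w$ is ranked, centered at $w$, and satisfies $r_w\le c$. If $X\setminus E$ is infinite, then $\bigcup_wr_w(E)$ is dense in $c(E)$. If $X\setminus E$ is finite, this union contains $c(E)\cap X$ by centering, and it contains $c(E)\setminus X$ by Step 1. Hence $c=\bigvee_{w\in X}r_w$, and $c$ is realizable.

In case (C) there are no isolated worlds, so each use of Lemma \ref{L:coherent} involves at most one pair $(E,x)$. By Lemma \ref{L:basic}(D), every $r_w$ can be taken singleton-valued. For $w\notin X$ let $r_w=r^w$ for any singleton-valued ranked $r$. Then $S=W$, $\mathcal B(w)=X$ and $f(w,E)=r_w(E)$ define the required Stalnaker model.\hfill$\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{P:total}.} \emph{Necessity.} Let the function be represented at a state $s$, and let $(\phi_n)$ satisfy the hypothesis of $(K\diamond\omega)$. We may assume that $\phi_0$ is consistent, since otherwise the conclusion is trivial. Put $U=\bigcup_n\Vert\phi_n\Vert$.

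If $t\in C_s(U)\cap\Vert\phi_n\Vert$, then $t\in C_s(\Vert\phi_{n+1}\Vert)$ by $(P_{\diamond5/\ast7})$. So $t$ satisfies $\phi_n\to\phi_0$, and hence $\phi_0$. Thus $C_s(U)\subseteq\Vert\phi_0\Vert\subseteq U$. Either $(P_{\diamond6})$ or $(P_{\ast8})$ now gives $C_s(\Vert\phi_0\Vert)\subseteq C_s(U)$, and $(P_{\diamond5/\ast7})$ gives $C_s(U)\subseteq C_s(\Vert\phi_n\Vert)$. Therefore $K\diamond\phi_n\subseteq K\diamond\phi_0$.

\medskip\noindent\emph{Sufficiency.} Assume $(K\diamond\omega)$. We first show that, for $U$ open and $E$ clopen,
\begin{equation}\label{E:open}
c(U)\subseteq E\subseteq U\quad\text{implies}\quad c(E)\subseteq c(U).
\end{equation}
Enumerate the clopen subsets of $U$ as $N_0,N_1,\dots$, with repetitions allowed, and put $E_0=E$. Suppose that a clopen $E_n\subseteq U$ has been defined. No $x\in E_n\setminus E$ belongs to $c(U)$, so for each such $x$ there is a clopen $F_x\subseteq U$ with $x\in F_x\setminus c(F_x)$. Finitely many of the open sets $F_x\setminus c(F_x)$ cover the compact set $E_n\setminus E$. Let $E_{n+1}$ be the union of the corresponding sets $F_x$ with $E_n$ and $N_n$.

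By (C2), $c(E_{n+1})\cap E_n\subseteq E$. Axiom $(K\diamond\omega)$ gives $c(E)\subseteq c(E_n)$ for all $n$, which proves \eqref{E:open}. It follows that $c(U)\ne\varnothing$ whenever $U\ne\varnothing$. Otherwise \eqref{E:open} would apply to a non-empty clopen $E\subseteq U$ and contradict (C1).

\medskip\noindent\textbf{(A)} Call a well-ordering of $W$ \emph{admissible} if the least element of each non-empty clopen $F$ lies in $c(F)$. We claim that, if $x\in c(E)$, then $x$ is the least element of $E$ in some admissible well-ordering.

Choose points $x_\xi\in c(U_\xi)$ by transfinite recursion, where
\[
U_\xi=W\setminus\overline{\{x_\eta:\eta<\xi\}},
\]
and stop when $U_\xi$ is empty. The points are distinct, so the recursion stops. At first, choose outside $E$ for as long as possible. During this period $E\subseteq U_\xi$, because $E$ is open. So a stage is reached at which $c(U_\xi)\subseteq E\subseteq U_\xi$. By \eqref{E:open} we may choose $x_\xi=x$ at that stage. Later choices are arbitrary.

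List the chosen points in order, followed by any well-ordering of the other worlds. The chosen points are dense. Thus the least element of a non-empty clopen $F$ is some $x_\xi$. Then $F\subseteq U_\xi$, and so $x_\xi\in c(F)$. This proves the claim.

Let $S=W\times\mathbb N$, where $(w,n)$ satisfies the formulas in $w$, and let $\mathcal B(s)=X\times\mathbb N$ for all $s$. For each clopen $E$ with $X\nsubseteq E$, fix a countable dense subset of $c(E)$. Assign distinct states in $(X\setminus E)\times\mathbb N$ to the countably many pairs $(E,x)$ with $x$ in that subset. Give each assigned state the well-ordering of the claim, and give every other state any admissible well-ordering.

For each state $s$, well-order $S$ as follows: put $s$ first, and order the other states by their world, according to the well-ordering given to $s$, and then by their second coordinate. Let $f(s,\cdot)$ select the least element of each non-empty event. This is a total Stalnaker model. Property $(P_{\diamond2})$ follows from centering. Properties $(P_{\diamond5/\ast7})$ and $(P_{\diamond6})$ hold for each well-ordering separately, and hence for their union.

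For clopen $E$, the worlds selected from $E\times\mathbb N$ by the states in $X\times\mathbb N$ lie in $c(E)$, by admissibility and (C2). They are dense in $c(E)$ if $X\nsubseteq E$, and they make up $X=c(E)$ otherwise. So the model represents $c$. If $K$ has no isolated world, every non-empty $X\setminus E$ is infinite, and the same construction works with $S=W$.

\medskip\noindent\textbf{(B)} Let $c$ be ranked. Define tiers $T_\xi=c(U_\xi)$, where $U_\xi=W\setminus\overline{\bigcup_{\eta<\xi}T_\eta}$, until $U_\xi$ is empty. They are non-empty and pairwise disjoint, their union is dense, and $T_0=X$. Put any remaining worlds in a last tier. For any non-empty $E\subseteq W$, let $m(E)$ be the intersection of $E$ with the first tier that meets it.

Let $F$ be non-empty and clopen, and let $T_\xi$ be the first tier that meets it. Then $F\subseteq U_\xi$, so $m(F)\subseteq c(F)$. Conversely, let $G$ be clopen with $F\subseteq G\subseteq U_\xi$. Then $c(G)$ includes $m(F)$ and so meets $F$, and (C4) gives $c(F)\subseteq c(G)$. Hence $c(F)\subseteq T_\xi$, and $m(F)=c(F)$.

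Take $S=W$ and $\mathcal B(s)=X$. Let $f(s,E)=\{s\}$ if $s\in E$, and $f(s,E)=m(E)$ otherwise. Since $X$ is the first tier, $C_s=m$ for every $s$. So the model is total, lies on a revision frame, and represents $c$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AM} M. Aizerman and A. Malishevski. General theory of best variants choice: some aspects. \emph{IEEE Transactions on Automatic Control}, 26, 1981.
\bibitem{AGM} C. Alchourr\'on, P. G\"ardenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. \emph{Journal of Symbolic Logic}, 50, 1985.
\bibitem{AK} T. Aravanis and C. Koutras. Selective credibility-limited belief update. arXiv:2607.28523, 2026.
\bibitem{Bon} G. Bonanno. A Kripke-Lewis semantics for belief update and belief revision. arXiv preprint, October 2023. A later version appeared in \emph{Artificial Intelligence}, 2025.
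\bibitem{Bon26} G. Bonanno. The logic of KM belief update is contained in the logic of AGM belief revision. Preprint, 2026.
\bibitem{Cre} N. Creignou, A. Haret, O. Papini and S. Woltran. Representation results for belief update in closed fragments of propositional logic. \emph{Journal of Artificial Intelligence Research}.
\bibitem{Dan} V. Danilov. Choice functions on posets. arXiv:2101.11965, 2021.
\bibitem{Dil} R. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics}, 51, 1950.
\bibitem{ES} P. Edelman and M. Saks. Combinatorial representation and convex dimension of convex geometries. \emph{Order}, 5, 1988.
\bibitem{KM} H. Katsuno and A. Mendelzon. On the difference between updating a knowledge base and revising it. In \emph{Proceedings of KR}, 1991.
\bibitem{Kec} A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Kop} I. Kopylov. Minimal rationalizations. Working paper, 2019.
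\bibitem{LM} D. Lehmann and M. Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence}, 55, 1992.
\bibitem{Lew} D. Lewis. \emph{Counterfactuals}. Harvard University Press, 1973.
\bibitem{MP} J. Marti and R. Pinosio. A discrete duality between nonmonotonic consequence relations and convex geometries. \emph{Order}, 37, 2020.
\bibitem{Pep04} P. Peppas. The limit assumption and multiple revision. \emph{Journal of Logic and Computation}, 14, 2004.
\bibitem{Pep96} P. Peppas, A. Nayak, M. Pagnucco, N. Foo, R. Kwok and M. Prokopenko. Revision vs.\ update: taking a closer look. In \emph{Proceedings of ECAI}, 1996.
\bibitem{Sch} K. Schlechta. \emph{Coherent Systems}. Elsevier, 2004.
\bibitem{Sta} R. Stalnaker. A theory of conditionals. In N. Rescher, editor, \emph{Studies in Logical Theory}. Blackwell, 1968.
\bibitem{TY} G. Tur\'an and J. Yaggie. Non-characterizability of belief revision: an application of finite model theory. arXiv:1403.6512, 2014.
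\end{thebibliography}
\end{document}
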